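\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Graver}{{\cal G}}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{2ex plus 0.4ex minus 0.4ex}

\title{Three bricks decide total unimodularity\\ of $N$-fold $4$-block matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that an $N$-fold $4$-block matrix is totally unimodular for every $N$ as soon as it is totally unimodular for $N=3$, whatever the sizes of its blocks. More generally, its subdeterminants are bounded by $\delta$ for every $N$ as soon as they are for $N=4\delta-1+4\lfloor\log_2\delta\rfloor$, whereas $N=2\delta$ does not suffice. If the subdeterminants are unbounded, they grow either exponentially or like $N^e$, with an integer $e$ given by a rank formula. We apply these results to stochastic integer programs and to unimodular $N$-fold matrices, for which the exact threshold is four. The proof rests on a structure theorem for the image of the Graver basis of one brick in the linking rows.
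\end{abstract}

\section{Introduction}

For an integer matrix $H$, let $\Delta(H)$ be the largest absolute value of the determinant of a square submatrix, the empty submatrix having determinant $1$. Thus $H$ is \emph{totally unimodular} if and only if $\Delta(H)=1$. Integer linear programs with problem matrix $H$ then reduce to linear programs \cite{Schrijver}, and they remain solvable in polynomial time if $\Delta(H)=2$ \cite{AWZ}. We write $\Graver(H)$ for the \emph{Graver basis} of $H$, the set of nonzero integer kernel vectors that are not a sum of two such vectors from a common orthant. For totally unimodular $H$ it consists of the circuits of $H$, which are $0/{\pm1}$ vectors \cite[Proposition 8.11]{Sturmfels}.

A second source of tractable integer programs is repetition. Given blocks $A\in\Z^{d_A\times n_A}$, $B\in\Z^{d_A\times n_B}$, $C\in\Z^{d_C\times n_B}$ and $D\in\Z^{d_C\times n_A}$, Hemmecke, K\"oppe and Weismantel \cite{HKW} introduced the $N$-fold $4$-block matrix
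\[
H_N=\left(\begin{smallmatrix}C&D\\B&A\end{smallmatrix}\right)^{(N)}:=
\begin{pmatrix}
C & D & \cdots & D\\
B & A & & \\
\vdots & & \ddots & \\
B & & & A
\end{pmatrix}.
\]
We call its $N$ repeated parts \emph{bricks}, and we speak of an \emph{$N$-fold matrix} if $n_B=0$. They gave a polynomial-time algorithm for fixed blocks, and fixed-parameter algorithms have recently been found \cite{JOW,KLL}. These algorithms need small blocks. Total unimodularity does not, and it is observed in \cite{HKW} that repeated $1$-, $2$- and $3$-sums produce families $H_1,H_2,\ldots$ in which every member is totally unimodular.

This raises a converse question. \emph{How many bricks must one inspect to know that a whole family is totally unimodular, or that its subdeterminants never exceed $\delta$?} One would expect the answer to grow with the blocks, as it does in the known finiteness theorems. For instance, a Graver basis element of an $N$-fold matrix involves boundedly many bricks \cite{HS,SS}, but the bound can be exponential in the block size, even if $A$ is totally unimodular and $D=I$ \cite{BersteinOnn}.

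Earlier work treats special blocks. Evans, Jarvis and Duke \cite{EJD} and Truemper and Soun \cite{TS} characterized unimodularity for multi-commodity transportation and flow problems. Bernstein and O'Neill \cite{BO} did so for hierarchical models. Conditions for total unimodularity of stochastic programs are given in \cite{KSA,SSS}. Aprile et al.\ \cite{Aprile} study matrices with bounded subdeterminants that become totally unimodular when a constant number of rows and columns are deleted. Here the number of linking rows and columns is unrestricted.

{\bf Example.} For $A=(1\ \cdots\ 1)$, $D=I$ and $n_B=0$, every $H_N$ is a transportation matrix and hence totally unimodular, although each brick is attached along arbitrarily many rows. For $A=B=C=D=(1)$, the matrix $H_2$ is totally unimodular, but $\det H_N=1-N$. \eoproof

It turns out that the sizes of the blocks play no role. For a positive integer $\delta$ put
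\[
N_0(\delta):=4\delta-1+4\lfloor\log_2\delta\rfloor .
\]

\begin{theorem}\label{thm:main}
Let $A,B,C,D$ be integer matrices of any compatible sizes, and let $\delta$ be a positive integer.
\begin{itemize}
\item[(a)] If $H_3$ is totally unimodular, then so is $H_N$ for all $N$.
\item[(b)] If $\Delta(H_N)\leq\delta$ for $N=N_0(\delta)$, then $\Delta(H_N)\leq\delta$ for all $N$.
\item[(c)] If $\sup_N\Delta(H_N)=\delta$, then the supremum is attained at $N=2\delta-1+4\lfloor\log_2\delta\rfloor$.
\end{itemize}
In the other direction:
\begin{itemize}
\item[(d)] For every integer $a\geq1$ there is a family of $N$-fold $0/1$ matrices with $D=I$ and $\Delta(H_N)=\min\{a,\lceil N/2\rceil\}$ for all $N\geq1$.
\end{itemize}
\end{theorem}

By (d), part (a) is best possible and part (c) is best possible up to the logarithmic term. The least number that can replace $N_0(\delta)$ in (b) is at least $2\delta+1$. We do not know whether it equals $2\delta+1$ when $\delta\geq2$.

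Behind Theorem \ref{thm:main} lies a description of how a brick can be attached to the linking rows. The \emph{graph} of $A$ is the bipartite graph on its rows and columns with an edge for each nonzero entry. The \emph{components} of $A$ are the submatrices given by the connected components of this graph, and $A$ is \emph{connected} if there is only one. As in \cite{HKW,HS,SS}, we apply the linking rows to the Graver basis of a brick, here with slack variables:
\[
\bar A:=(A\ \ I),\qquad \bar D:=(D\ \ 0),\qquad U:=\{\bar Dg:g\in\Graver(\bar A)\}\subseteq\Z^{d_C}.
\]

\begin{theorem}\label{thm:structure}
Let $A$ be connected and totally unimodular, let $\lambda=\lfloor\log_2\delta\rfloor$, and suppose that $\Delta(H_{4\lambda+3})\leq\delta$. Then there is an affinely independent set $P\subseteq\Z^{d_C}$ such that $P-P\subseteq U\cup\{0\}$ and $\lin(P-P)$ has codimension at most $4\lambda$ in $\lin U$. If $\delta=1$, then $P-P=U\cup\{0\}$.
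\end{theorem}

In a totally unimodular family, a connected brick is therefore always attached along the edges of a complete graph. The complete graphs on one, two and three vertices correspond to $1$-, $2$- and $3$-sums. The transportation matrices show that all larger ones occur.

We also determine the order of growth for arbitrary blocks. For a set $S$ of components of $A$, let $D_S$ consist of the columns of $D$ belonging to these components, and let $B_{\bar S}$ consist of the rows of $B$ belonging to the other components.

\begin{theorem}\label{thm:growth}
Fix $A,B,C,D$. If $A$ is not totally unimodular, then $\Delta(H_N)\geq2^N$. Otherwise
\[
\Delta(H_N)=\Theta(N^e),\qquad\text{where}\qquad e=\min_S\left(\rank D_S+\rank B_{\bar S}\right).
\]
\end{theorem}

Since Theorem \ref{thm:main} allows blocks of any size, it can be applied repeatedly to a matrix with several kinds of repetition. An instance is the second family considered in \cite{HKW},
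\[
\left[\begin{smallmatrix}A&B\\D&C\end{smallmatrix}\right]^{(N)}:=
\begin{pmatrix}I_N\otimes A&E_N\otimes B\\E_N\otimes D&I_N\otimes C\end{pmatrix},
\]
where $E_N$ is the $N\times N$ all-ones matrix.

\begin{corollary}\label{cor:bracket}
Parts (a) and (b) of Theorem \ref{thm:main} hold with $\left[\begin{smallmatrix}A&B\\D&C\end{smallmatrix}\right]^{(N)}$ in place of $H_N$.
\end{corollary}

Section \ref{sec:applications} gives two further uses of Theorem \ref{thm:main}. The results stated above are proved in Section \ref{sec:proofs}. We use basic matroid theory as found in \cite{Oxley}, but not Seymour's decomposition theorem.

\section{Applications}\label{sec:applications}

\subsection{Totally unimodular stochastic integer programs}

Consider a stochastic integer program on a scenario tree of depth $\tau$. Each node $v$ carries a vector $x_v$ of variables. A node $v_t$ at depth $t$, with ancestors $v_0,\ldots,v_{t-1}$, imposes the constraints
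\[
A_{t0}x_{v_0}+\cdots+A_{tt}x_{v_t}\leq b_{v_t}.
\]
The integer matrices $A_{ts}$ depend only on the stages, while costs and right-hand sides may depend on the node. One would like to know whether the problem matrix stays totally unimodular however finely the distribution is discretized, cf.\ \cite{KSA,SSS}. A single tree settles this.

\begin{theorem}
The problem matrix is totally unimodular for all scenario trees of depth $\tau$ if and only if it is for the complete ternary tree of depth $\tau$. In particular, three scenarios decide the two-stage case. Likewise, the complete $N_0(\delta)$-ary tree decides whether the subdeterminants are bounded by $\delta$ for all trees.
\end{theorem}

\boproof
Suppose that the subtrees below the $n$ children of some node are identical. The problem matrix is then an $n$-fold $4$-block matrix whose bricks are these subtrees and whose block $C$ comprises the rest of the tree. By Theorem \ref{thm:main}(b), raising $n$ from $N_0(\delta)$ to any $N$ preserves the bound $\delta$. We do this one node at a time, level by level from the bottom, and obtain the complete $N$-ary tree. Every tree of depth $\tau$ is a subtree of such a tree.
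\eoproof

\subsection{Unimodular $N$-fold matrices and multi-way tables}

A matrix is \emph{unimodular} if its Graver basis consists of $0/{\pm1}$ vectors. Equivalently, its kernel is a \emph{regular} subspace: every nonzero vector of minimal support is a multiple of a $0/{\pm1}$ vector. We recall two standard facts \cite{Oxley,Schrijver}. Regularity is preserved when coordinates are set to zero or projected out. For a rational matrix $M$, the space $\ker(M\ \ I)$ is regular if and only if $M$ is totally unimodular.

\begin{theorem}\label{thm:four}
Let $n_B=0$. If $H_4$ is unimodular, then so is $H_N$ for all $N$.
\end{theorem}

\boproof
The projection of $\ker H_4$ to the first brick is $\ker A$, because $(y,-y,0,0)\in\ker H_4$ for $y\in\ker A$. Hence $\ker A$ is regular. The spaces $\ker H_N$ are unchanged by rational row operations on $A$, by row operations on $D$, and by adding multiples of rows of $A$ to rows of $D$. After permuting columns and dropping zero rows, we may thus assume that $A=(A'\ \ I)$ and $D=(D'\ \ 0)$, where some columns of $D'$ form an identity matrix. Let $H'_N$ be the $N$-fold matrix with blocks $A'$ and $D'$.

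In the fourth brick, project out the coordinates belonging to the part $I$ of $A$. This removes the equations of that brick. Then set to zero its other coordinates, except those of the identity matrix in $D'$. Up to the order of coordinates, the result is $\ker(H'_3\ \ I)$. So $H'_3$ is totally unimodular, and by Theorem \ref{thm:main}(a) so is every $H'_N$. Finally, $H_N$ is a column submatrix of $(H'_N\ \ I)$.
\eoproof

The matrix that computes a given collection of margins of a $d_1\times\cdots\times d_n$ table is a $d_v$-fold matrix in each direction $v$. It is therefore unimodular if and only if it is so for the table with sides $\min\{d_v,4\}$. This special case can also be read off from the classification in \cite{BO}. The minimally non-unimodular $4\times2\times2\times2$ model in \cite[Proposition 4.2]{BO} shows that four cannot be replaced by three in Theorem \ref{thm:four}. Theorem \ref{thm:main}(b) goes beyond the unimodular case: the subdeterminants of the margin matrix are bounded by $\delta$ if and only if this holds for the table with sides $\min\{d_v,N_0(\delta)\}$.

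\section{Proof of main results}\label{sec:proofs}

We begin with the interaction between linking rows and linking columns. Let $d_j$ be the $j$-th column of $D$ and $b_i$ the $i$-th row of $B$. For a nonsingular submatrix $A_{K,J}$ with row set $K$ and column set $J$, define the \emph{transfer matrix}
\[
T_{K,J}:=\sum_{j\in J,\ i\in K}\left(A_{K,J}^{-1}\right)_{ji}\,d_jb_i .
\]
Pivoting on $A_{K,J}$ in one brick subtracts $T_{K,J}$ from $C$. Let ${\cal T}$ be the linear span of all transfer matrices.

\begin{lemma}\label{lem:transfer}
The space ${\cal T}$ is spanned by the matrices $d_jb_i$ for which row $i$ and column $j$ lie in the same component of $A$.
\end{lemma}

\boproof
The inverse of $A_{K,J}$ is block diagonal along the components of $A$, so only such products occur in $T_{K,J}$. Conversely, we show $d_jb_i\in{\cal T}$ by induction on the distance from $i$ to $j$ in the graph of $A$. A shortest path from $i$ to $j$ is induced. Its rows $K$ and columns $J$ therefore form a square bidiagonal matrix with no zero on either diagonal. This matrix is nonsingular, and $(A_{K,J}^{-1})_{ji}\neq0$. All other terms of $T_{K,J}$ belong to pairs at smaller distance.
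\eoproof

\begin{corollary}\label{cor:separation}
If $\Delta(H_{2\delta+1})\leq\delta$, then $A$ is totally unimodular, and in each component of $A$ either all $b_i$ or all $d_j$ vanish.
\end{corollary}

\boproof
The first claim follows from $\Delta(H_N)\geq\Delta(A)^N$. It implies that the transfer matrices are integral. If the second claim fails, then by Lemma \ref{lem:transfer} some $T_{K,J}$ has an entry $\theta\neq0$. Let $c$ be the corresponding entry of $C$, so that $|c|\leq\delta$. Select its row and its column, together with $A_{K,J}$ in every brick. This gives a subdeterminant of absolute value $|c-(2\delta+1)\theta|>\delta$.
\eoproof

This will allow us to treat one component at a time. \emph{From here through Lemma \ref{lem:cheap}, we assume that $B=0$ and that $A$ is connected and totally unimodular.} Put $r=d_C$, and let $V$ be the set of columns of $(C\ \ I)$.

For a column basis $J$ of $\bar A$ and a column $f\notin J$, let $g(J,f)\in\Graver(\bar A)$ be the fundamental circuit, that is, the kernel vector supported on $J\cup\{f\}$ with entry $1$ at $f$. A subset of $U$ is a \emph{bundle} if all its elements have the form $\pm\bar Dg(J,f)$ with one common $J$. Each single element of $U$ forms a bundle. A \emph{frame} is a basis $X\subseteq V\cup U$ of $\Q^r$. Its \emph{cost} is the least number of bundles that cover $X\setminus V$. For a single linking row, the next lemma is essentially \cite[Lemma 3]{Aprile}.

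\begin{lemma}\label{lem:frames}
$\Delta(H_N)$ is the maximum of $|\det X|$ over all frames $X$ of cost at most $N$.
\end{lemma}

\boproof
Up to sign, the subdeterminants of $H_N$ are the maximal minors of $(H_N\ \ I)$. After a permutation of columns, this is the $N$-fold $4$-block matrix with blocks $\bar A$, $0$, $(C\ \ I)$ and $\bar D$. A nonsingular maximal submatrix contains a basis $J_i$ of $\bar A$ in each brick $i$. Use the columns $J_i$ to clear the $\bar A$-part of every other selected column $f$ of that brick. The top part of this column becomes $\bar Dg(J_i,f)$. As each $J_i$ has determinant $\pm1$, the minor equals $\pm\det X$ for a frame $X$ of cost at most $N$. Conversely, every such frame arises, up to signs, by assigning one brick to each of its bundles.
\eoproof

Our task is thus to lower the cost of a frame while keeping its determinant large. Call a nonempty finite set $P\subseteq\Z^r$ a \emph{star} if $\{q-p:q\in P\setminus\{p\}\}$ is a bundle for every $p\in P$. Nonempty subsets of stars are stars. The \emph{defect} of $P$ is the codimension of $\lin(P-P)$ in $\lin U$.

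The next lemma finds either a large star or a three-dimensional cube in $U$. The longest-circuit argument in its proof is a matroid version of the classical fact that a non-Hamiltonian $2$-connected graph contains a subdivision of $K_{2,3}$ \cite[Theorem 7.2]{Harary}. Minors $K_{2,t}$ also serve as witnesses of large subdeterminants in \cite{Aprile}, where $t$ grows with the number of linking rows.

\begin{lemma}\label{lem:dichotomy}
For every subspace $Z\subseteq\lin U$, at least one of the following holds.
\begin{itemize}
\item[(i)] There is a star $P$ with $\lin(P-P)+Z=\lin U$.
\item[(ii)] There are $t,z_1,z_2,z_3\in U$, linearly independent modulo $Z$, such that $t_\sigma:=t+\sum_i\sigma_iz_i$ lies in $U$ for all $\sigma\in\{0,1\}^3$.
\end{itemize}
\end{lemma}

\boproof
Let $m$ be the dimension of $(\lin U)/Z$, and let $\phi:\ker\bar A\to(\lin U)/Z$ be the surjection induced by $\bar D$. If $m\leq1$, then (i) holds with $P=\{0\}$ or with $P=\{0,u\}$ for some $u\in U$. So let $m\geq2$.

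The column matroid $M$ of $\bar A$ is regular, and it is connected because $A$ is. Every minor of $M$ can be written as $M'=M/E_c\setminus E_d$ with $E_c$ independent. Denote its ground set by $E'$, and put
\[
W:=\{y\in\ker\bar A: y_f=0\text{ for all }f\in E_d\}.
\]
Restriction to $E'$ is injective on $W$, and the circuits of $M'$ are the minimal nonempty supports of the restricted vectors. The union of $E_c$ with a circuit of $M'$ contains exactly one circuit of $M$. Hence each circuit of $M'$ \emph{lifts} to an element of $\Graver(\bar A)\cap W$, uniquely up to sign.

Choose such a minor with $|E'|$ minimal, subject to $M'$ being connected and $\phi|_W$ being surjective. We claim that $\phi|_W$ is injective. Otherwise take $0\neq y\in W$ with $\phi(y)=0$, and $f\in E'$ with $y_f\neq0$. Since $M'$ is connected and $|E'|\geq m\geq2$, the element $f$ is not a loop. Moving $f$ to $E_c$ does not change $W$. Moving $f$ to $E_d$ does not change $\phi(W)$, because we can subtract multiples of $y$. By a theorem of Tutte \cite[Theorem 4.3.1]{Oxley}, one of $M'/f$ and $M'\setminus f$ is connected. This contradicts minimality and proves the claim.

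Consequently $\dim W=m$, and the dual $M^\circ$ of $M'$ is a connected binary matroid of rank $m$. Let $Q$ be a largest circuit of $M^\circ$.

Suppose first that $Q$ spans $M^\circ$, so that $|Q|=m+1$. For each $a\in Q$, the set $(E'\setminus Q)\cup\{a\}$ is a basis of $M'$. Extend its union with $E_c$ to a basis $J_a$ of $M$. For $b\in Q\setminus\{a\}$, the vector $g(J_a,b)$ lies in $W$. Its support meets $Q$ in exactly $\{a,b\}$, since a circuit and a cocircuit never share just one element. Fix $o\in Q$ and put $g_o=0$. For $b\neq o$ put $g_b=\pm g(J_o,b)$, with the sign that makes the entry at $o$ equal to $1$. For distinct $a,b\in Q$, the kernel vector $g_b-g_a$ is supported on $J_a\cup\{b\}$ and has entry $\pm1$ at $b$. Thus $g_b-g_a=\pm g(J_a,b)$, and $P=\{\bar Dg_a:a\in Q\}$ is a star. The $m$ vectors $g_b$ with $b\neq o$ form a basis of $W$, so (i) holds.

Now suppose that $Q$ does not span some element $f$ of $M^\circ$. By connectivity, some circuit $Q_1$ contains $f$ and meets $Q$. Choose it with $R=Q_1\setminus Q$ minimal. The set $R$ is a union of circuits of $M^\circ/Q$. One of these contains $f$, and it has the form $Q'\setminus Q$ for a circuit $Q'$ of $M^\circ$. This circuit meets $Q$, since otherwise $Q'\subsetneq Q_1$. By minimality, $R$ itself is a circuit of $M^\circ/Q$. Moreover $|R|\geq2$, as $f$ is not a loop of $M^\circ/Q$.

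It follows that $Q\cup R$ has nullity two. The sets $S_1=Q\cap Q_1$ and $S_2=Q\setminus Q_1$ are nonempty, and the three nonempty binary cycles in $Q\cup R$ are $S_1\cup S_2$, $S_1\cup R$ and $S_2\cup R$. None contains another, so all three are circuits. Since $Q$ is largest, $|S_1|,|S_2|\geq|R|\geq2$. Hence $M^\circ$ restricted to $Q\cup R$ is the cycle matroid of a subdivision of $K_{2,3}$.

By duality, $M'$ has as a minor the cycle matroid of a triangle with doubled edges $\{a_i,b_i\}$, $i=1,2,3$. We obtain it by enlarging $E_c$ and $E_d$, so the lifts of its circuits lie in $W$. Let $h$ be a lift of $\{a_1,a_2,a_3\}$, and let $h_i$ be the lift of $\{a_i,b_i\}$ that cancels $h$ at $a_i$. These four vectors are linearly independent. Each $h+\sum_i\sigma_ih_i$ restricts to a $0/{\pm1}$ vector supported on a triangle, so it is a lift of that triangle. As $\phi|_W$ is injective, $t=\bar Dh$ and $z_i=\bar Dh_i$ satisfy (ii).
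\eoproof

Each cube contributes a factor $2$ to a determinant, so only few independent cubes can occur.

\begin{corollary}\label{cor:defect}
Let $\lambda=\lfloor\log_2\delta\rfloor$. If $\Delta(H_{4\lambda+3})\leq\delta$, then there is a star of defect at most $4\lambda$.
\end{corollary}

\boproof
Start with $Z=\{0\}$. As long as (i) of Lemma \ref{lem:dichotomy} fails, enlarge $Z$ by the four vectors from (ii). If (i) holds after at most $\lambda$ enlargements, we are done. Otherwise we obtain $\lambda+1$ quadruples that are jointly linearly independent. Complete them by unit vectors to a basis of $\Q^r$. Let $t,z_1,z_2,z_3$ be the last quadruple, and let $\omega(w_0,\ldots,w_3)$ be the determinant of this basis with the last quadruple replaced by $w_0,\ldots,w_3$.

We claim that $|\omega(v,u_1,u_2,u_3)|\geq2$ for some unit vector $v$ and some $u_1,u_2,u_3\in U$. Choose a unit vector $v$ with $\alpha:=\omega(v,z_1,z_2,z_3)\neq0$. If $|\alpha|\geq2$, the claim holds. Otherwise we may assume $\alpha=1$, after changing the sign of $\omega$. Put
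\[
\beta:=\bigl(\omega(t,v,z_2,z_3),\ \omega(t,z_1,v,z_3),\ \omega(t,z_1,z_2,v)\bigr)^\intercal\in\Z^3 .
\]
By Cramer's rule,
\[
\omega(v,t_\sigma,t_{\sigma'},t_{\sigma''})=\det\begin{pmatrix}1&1&1&1\\ \beta&\sigma&\sigma'&\sigma''\end{pmatrix}
\qquad\text{for all }\sigma,\sigma',\sigma''\in\{0,1\}^3 .
\]
The reflections $x_i\mapsto1-x_i$ preserve $\{0,1\}^3$ and the absolute value of the right-hand side, so we may assume $\beta\leq0$. For the three vertices with exactly two ones, the absolute value is then $2-\beta_1-\beta_2-\beta_3\geq2$. This proves the claim.

Replace the last quadruple by $v,u_1,u_2,u_3$. Replace each of the other $\lambda$ quadruples by its own vectors $t_{000},t_{011},t_{101},t_{110}$, which multiplies the determinant by $\pm2$ each time. We obtain a frame of cost at most $4\lambda+3$ whose determinant has absolute value at least $2^{\lambda+1}>\delta$. This contradicts Lemma \ref{lem:frames}.
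\eoproof

Next we use a star to make frames cheaper. Fix a star $P$ of defect $\rho$. For a frame $X$, let $\Lambda(X)\subseteq\Z^r$ be the lattice it generates, let $s(X)$ be the number of cosets of $\Lambda(X)$ that meet $P$, and put
\[
Y(X):=X\setminus\bigl(V\cup(P-P)\bigr).
\]

\begin{lemma}\label{lem:compression}
For every frame $X$ there is a frame $X'$ with $|\det X'|\geq|\det X|$ whose cost is at most $s(X)+\min\{|Y(X)|,\ s(X)-1+\rho\}$.
\end{lemma}

\boproof
Split $P$ into its classes $P_1,\ldots,P_s$ modulo $\Lambda(X)$ and pick $p_i\in P_i$. Each set $\{p-p_i:p\in P_i\setminus\{p_i\}\}$ is a bundle contained in $\Lambda(X)$. Let $F$ be a maximal linearly independent subset of their union. Then $\lin F$ contains all differences within a class, and it has codimension at most $s-1+\rho$ in $\lin U$.

Extend $F$ by elements of $X$ to a basis $X'$. As $X'\subseteq\Lambda(X)$, its determinant is a nonzero multiple of $\det X$. An element of $X\cap(P-P)$ is a difference within a class, so it is not used in the extension. The elements of $Y(X)$ that are used lie in $U$ and are independent modulo $\lin F$, so there are at most $s-1+\rho$ of them. Cover $F$ by $s$ bundles and each of these elements by one more.
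\eoproof

Since $s(X)\leq|\det X|$, this bounds the cost in terms of the determinant. A frame that violates the bound $\delta$ may do so by a wide margin, however, so we need one more step.

\begin{lemma}\label{lem:cheap}
If some frame satisfies $|\det X|>\delta$, then so does a frame of cost at most $4\delta-1+\rho$.
\end{lemma}

\boproof
Fix $p_0\in P$. Among the frames with $|\det X|>\delta$, choose one for which $Y=Y(X)$ is smallest. Subject to this, choose it with the fewest elements outside $V\cup(P-p_0)$.

For $x\in X$, let $f_x(w)$ be the determinant of $X$ with $x$ replaced by $w$, and write $f_x(\Z^r)=k_x\Z$ with $k_x>0$. The linear form $f_x$ induces a surjection $\Z^r/\Lambda(X)\to k_x\Z/(\det X)\Z$, whose kernel has order $k_x$. Hence $s(X)\leq k_x|f_x(P)|$. All values of $f_x$ on $P$ are multiples of $k_x$, and therefore
\begin{equation}\label{eq:classes}
s(X)\leq\max f_x(P)-\min f_x(P)+k_x .
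\end{equation}

Suppose first that $f_y$ is not constant on $P$ for some $y\in Y$. Exchanging $y$ for an element of $P-P$ makes $Y$ smaller, so $|f_y(p)-f_y(q)|\leq\delta$ for all $p,q\in P$. In particular $k_y\leq\delta$, and (\ref{eq:classes}) gives $s(X)\leq2\delta$. Lemma \ref{lem:compression} now yields cost at most $4\delta-1+\rho$.

Otherwise $P-P\subseteq\lin(X\setminus Y)$. Then $Y\subseteq U$ is independent modulo $\lin(P-P)$, so $|Y|\leq\rho$. If $X\setminus Y\subseteq V\cup(P-p_0)$, then $X$ itself has cost at most $1+\rho$. If not, take $x\in X\setminus Y$ outside $V\cup(P-p_0)$. As $x\in P-P$, the form $f_x$ is not constant on $P$. The second criterion in the choice of $X$ gives $|f_x(p)-f_x(p_0)|\leq\delta$ for all $p\in P$. Hence $k_x\leq\delta$, and $s(X)\leq3\delta$ by (\ref{eq:classes}). Lemma \ref{lem:compression} yields cost at most $3\delta+\rho\leq4\delta-1+\rho$.
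\eoproof

We now drop the standing assumptions on $A$ and $B$.

{\bf Proof of Theorem \ref{thm:structure}.}
Deleting the linking columns, we may assume $n_B=0$. Take a star from Corollary \ref{cor:defect}, and let $P$ be a maximal affinely independent subset of it. This proves the first claim.

Let $\delta=1$. Then $\lin(P-P)=\lin U$, so each $u\in U$ can be written as $\sum_{p\in P}\alpha_pp$ with $\sum_p\alpha_p=0$. Let $\emptyset\neq S\subsetneq P$, and pick $p\in S$ and $q\in P\setminus S$. The nonzero vectors of $S-p$ and of $(P\setminus S)-q$, the vector $p-q$, and suitable unit vectors form a frame of cost at most $3$. By Lemma \ref{lem:frames}, its determinant is $\pm1$. Exchanging $p-q$ for $u$ multiplies the determinant by $\sum_{p'\in S}\alpha_{p'}$, and again three bundles suffice. So all these sums lie in $\{0,\pm1\}$. Hence the coefficients are integers and the positive ones add up to at most $1$, which means that $u\in P-P$.
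\eoproof

{\bf Proof of Theorem \ref{thm:main}.}
Part (a) is the case $\delta=1$ of (b). We first prove (b) and (c) for $B=0$ and connected, totally unimodular $A$. Put $\lambda=\lfloor\log_2\delta\rfloor$. Under either hypothesis, Corollary \ref{cor:defect} provides a star of defect at most $4\lambda$. Part (b) then follows from Lemmas \ref{lem:frames} and \ref{lem:cheap}. For (c), take a frame with $|\det X|=\delta$. Then $s(X)\leq\delta$, so Lemma \ref{lem:compression} reaches the value $\delta$ at cost at most $2\delta-1+4\lambda$.

Now let the blocks be arbitrary. As $N_0(\delta)\geq2\delta+1$, Corollary \ref{cor:separation} applies under either hypothesis. Let $A_1,\ldots,A_\ell$ be the components of $A$. Let $H(n_1,\ldots,n_\ell)$ be the matrix in which $A_c$, with its parts of $B$ and $D$, is repeated $n_c$ times. Thus $H_N=H(N,\ldots,N)$ up to permutations. Fix all arguments except $n_c$. By Corollary \ref{cor:separation}, the resulting family or its transpose has the form
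\[
\left(\begin{smallmatrix}C'&D'\\0&A'\end{smallmatrix}\right)^{(n_c)},
\]
where $A'$ is connected and totally unimodular, and $C'$ absorbs all copies of the other components. The special case applies to this family. For (b), raise the arguments from $N_0(\delta)$ to $N$ one at a time; each step preserves the bound $\delta$. For (c), start from some $N$ with $\Delta(H_N)=\delta$ and change the arguments to $2\delta-1+4\lambda$ one at a time. In each step the family has supremum exactly $\delta$, so the value $\delta$ is preserved.

For (d), let ${\bf 1}$ be the all-ones row of length $a-1$, and take
\[
A=\begin{pmatrix}{\bf 1}&0&1&1\\0&{\bf 1}&1&1\end{pmatrix},\qquad D=I_{2a}.
\]
Then $A$ is connected and totally unimodular, and $\bar D$ identifies the integer kernel of $\bar A$ with $\Z^{2a}$. The matrix $\bar A$ has a set $L$ of $a$ columns $(1,0)^\intercal$, a set $R$ of $a$ columns $(0,1)^\intercal$, and two columns $(1,1)^\intercal$, which we index by $+$ and $-$. Up to sign, its circuits are the vectors $e_i-e_{i'}$ within $L$ or within $R$, the vectors $e_i+e_j-e_\pm$ with $i\in L$ and $j\in R$, and $e_--e_+$.

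Read $(y_L,-y_R)$ as the incidence vector of an arc on the vertex set $L\cup R$, and $(y_--y_+)/2$ as its weight. The circuits become arcs of weight $0$ within $L$ or within $R$, crossing arcs of weight $\pm\frac12$, and a loop of weight $1$. Any spanning tree together with the loop is a lattice basis. Hence a frame is a connected spanning subgraph with exactly one cycle, and its determinant is, up to sign, the signed weight of that cycle.

The crossing arcs in a bundle are of one of two kinds. For a basis $\{i,j\}$ with $i\in L$ and $j\in R$, they all join $i$ and $j$. For a basis containing $+$ or $-$, they have a common end and equal weights, so two of them on a cycle cancel. Thus a bundle contributes at most $\frac12$ to the weight of a cycle of length at least three. Shorter cycles have weight at most $1$. The set $V$ is itself a bundle, for the basis $\{i_0,j_0\}$ of slack columns. Since determinants are integers and a cycle has at most $2a$ arcs, Lemma \ref{lem:frames} gives $\Delta(H_N)\leq\min\{a,\lfloor(N+1)/2\rfloor\}$.

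Conversely, let $1\leq k\leq a$. Take a cycle of $2k$ crossing arcs, each contributing $+\frac12$, one of which joins $i_0$ and $j_0$ and so can be taken from $V$. Attach every other vertex to $i_0$ or $j_0$ by an arc from $V$. This frame has determinant $\pm k$ and cost at most $2k-1$.
\eoproof

{\bf Proof of Theorem \ref{thm:growth}.}
The first claim follows from $\Delta(H_N)\geq\Delta(A)^N$. Let $A$ be totally unimodular. We first show that $e$ is the largest rank of a matrix in ${\cal T}$, by the argument of Lov\'asz \cite{Lovasz} for spaces spanned by matrices of rank one. For every $S$, Lemma \ref{lem:transfer} writes each element of ${\cal T}$ as a sum of two matrices of ranks at most $\rank D_S$ and $\rank B_{\bar S}$. So no rank exceeds $e$.

Now split the pairs $(i,j)$ of Lemma \ref{lem:transfer} arbitrarily into two classes. Let $F_1$ be spanned by the $d_j$ of the first class and $F_2$ by the $b_i$ of the second. Each component has all its $d_j$ in $F_1$ or all its $b_i$ in $F_2$, since otherwise one of its pairs would lie in neither class. Hence $\dim F_1+\dim F_2\geq e$. By Edmonds' matroid intersection theorem, there are $e$ pairs for which both the $d_j$ and the $b_i$ are linearly independent. The sum of their products $d_jb_i$ has rank $e$.

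For the upper bound, take a nonsingular submatrix of $H_N$. In each brick, pivot on a largest nonsingular submatrix of the selected part of $A$. The pivots have determinant $\pm1$, and the Schur complement has the form
\[
\begin{pmatrix}C'-T'&D'\\B'&0\end{pmatrix},
\]
where $T'$ is a submatrix of a sum of at most $N$ transfer matrices. Being nonsingular, this matrix has order at most $d_C+n_B$. The entries of $B'$, $C'$ and $D'$ are bounded independently of $N$, while $T'$ has entries $O(N)$ and rank at most $e$. Expanding in the minors of $T'$ shows that the determinant is $O(N^e)$.

For the lower bound, note that some combination $T=\sum\mu_{K,J}T_{K,J}$ with nonnegative integer coefficients has rank $e$, because a nonzero polynomial cannot vanish at all nonnegative integer points. Select the linking rows and columns of a nonsingular $e\times e$ submatrix $T'$ of $T$. For each $(K,J)$, select $A_{K,J}$ in $n\mu_{K,J}$ bricks. This uses $O(n)$ bricks and gives the subdeterminant $\pm\det(C'-nT')$, a polynomial of degree $e$ in $n$. Since $\Delta(H_N)$ is nondecreasing in $N$, the claim follows.
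\eoproof

{\bf Proof of Corollary \ref{cor:bracket}.}
Allow $n$ copies of $A$ and $n'$ copies of $C$. For fixed $n'$, the matrix is an $n$-fold $4$-block matrix with diagonal block $A$ and corner block $I_{n'}\otimes C$. For fixed $n$, it is an $n'$-fold $4$-block matrix with diagonal block $C$ and corner block $I_n\otimes A$. Apply Theorem \ref{thm:main}(b) to raise first $n$ and then $n'$ from $N_0(\delta)$ to $N$.
\eoproof

\end{document}
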